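# Optimal Bias-Dependent Guarantees for Online Imitation Learning with General Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) trains a policy on losses sampled at the states that the policy itself visits. Yan, Boots and Cheng showed that, with probability $1-\delta$, the excess loss after $N$ rounds has the form $K/N+\sqrt{K\xi/N}$, where $\xi$ is the policy class bias. Their theorem requires convexity in the policy parameters and bounded gradients. We determine the smallest possible $K$, up to a universal factor, for a general policy class, convex or not. For losses that are convex, $\beta$-smooth and non-negative in the *action*, and $M$ rollouts per round, it is

$$K^\star\asymp\beta\Big(R_N^2+\frac{D^2\log(1/\delta)}{M}\Big).$$

Here $\sqrt N R_N$ is the sequential Rademacher complexity of the class and $D$ is its diameter. The learner averages policies from the class. It knows neither $\xi$ nor $\beta$, and the sampled losses need only have a finite mean. In particular, norm-bounded ReLU networks of fixed depth admit the rate $\tilde O(1/N+\sqrt{\xi/N})$ at every width and input dimension.

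## 1 INTRODUCTION

Imitation learning uses feedback from an expert to solve a sequential decision problem. In its online form [Ross et al., 2011], the learner executes its current policy, obtains the expert's feedback on the resulting states, and makes an online learning update. The losses are noisy because they come from rollouts. They are also non-stationary because the state distribution moves with the policy.

Online IL often improves faster than the classical $O(1/\sqrt N)$ rate predicts. Yan et al. [2021] explained this by a high-probability rate $\tilde O(1/N+\sqrt{\xi/N})$, under which a class with small bias $\xi$ is learned quickly. However, their losses must be convex in the policy parameters, and they name deep ReLU policies as a case left unexplained. Their bound also multiplies the size of the class by a confidence factor and by a logarithm of $N$ and of a gradient bound. They give no lower bound.

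In this work, we ask for the best guarantee of this form that a given policy class allows. We prove three things.

- **An upper bound for general classes.** One can take $K=O(\beta R_N^2+\beta D^2\log(1/\delta)/M)$, with no hidden logarithms and no tail assumption (Theorem 1).
- **A sharper bound for the original algorithm.** In the setting of Yan et al., the gradient bound and the extra logarithm can be deleted, and the confidence term becomes additive (Theorem 2).
- **Lower bounds for each class.** The value of $K$ is optimal up to a universal factor (Theorem 3). Up to $\log^2N$, the complexity term is needed even in a fixed deterministic environment with zero bias (Theorem 4).

Thus more rollouts per round remove the cost of confidence, but not the cost of a rich policy class.

Our result for general classes is statistical. The algorithm is efficient when an efficient online algorithm for the class is available, but we do not claim one for neural networks. Complete proofs are in the Appendix.

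## 2 BACKGROUND: ONLINE IL

### 2.1 Policy Optimization

A policy $\pi$ maps states in $\mathcal S$ to actions in a normed space. Let $d_\pi$ be its average state distribution in a Markov decision process (MDP). Let $\ell(s,a)\ge0$ measure the disagreement between action $a$ and the expert at state $s$. Under standard conditions, $\mathbb E_{s\sim d_\pi}\ell(s,\pi(s))$ controls the performance gap to the expert [Ross et al., 2011].

### 2.2 Online IL Algorithms

In round $n$ the learner executes $\pi_n$ and faces the loss $l_n(\pi)=\mathbb E_{s\sim d_{\pi_n}}\ell(s,\pi(s))$. A bound on $\frac1N\sum_n l_n(\pi_n)$ is therefore a guarantee for the best executed policy.

Like earlier analyses, ours uses only the following protocol.

1. The learner chooses $\pi_n$.
2. The environment, knowing the past and $\pi_n$, chooses a distribution over loss functions with finite mean $l_n$.
3. The learner receives $M$ independent samples $\hat l_{n,1},\dots,\hat l_{n,M}$ from this distribution.

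We write $\mathbb E_n$ for expectation given everything before step 3 of round $n$. The setting of Yan et al. is $M=1$.

### 2.3 Guarantees of Online IL

For a policy class $\Pi$, the *bias* and the *excess loss* are

$$\epsilon=\frac1N\inf_{\pi\in\Pi}\sum_{n=1}^N l_n(\pi),\qquad \Delta=\frac1N\sum_{n=1}^N l_n(\pi_n)-\epsilon .$$

Both are random, and so is the best comparator.

The main theorem of Yan et al. [2021, Theorem 2] concerns a convex parameter set $\Theta$ in a Hilbert space. It assumes convex, $\beta$-smooth, non-negative sampled losses with gradients bounded by $G$. It also assumes $\frac1N\min_\Theta\sum_n\hat l_n\le\hat E$ almost surely. With probability $1-\delta$, it gives

$$\Delta=O\Big(\frac{K}{N}+\sqrt{\frac{K(\hat E+\epsilon)}{N}}\Big)\tag{1}$$

with $K=\beta\bar R^2\log(1/\delta)\log(G\bar RN)$. Here $\bar R=\max\{1,\sup_\Theta\|\theta\|,R\}$, and $R$ is the regret constant of the online algorithm (Definition 3 below).

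We study the best constant in such a guarantee.

**Definition 1 (Achievable constant).** Fix $\Pi,\beta,N,M,\delta$. A learner *achieves* $K$ if, for every environment satisfying the assumptions of Section 3.1 and every $\xi\ge0$,

$$\Pr\Big(\epsilon\le\xi\ \text{ and }\ \Delta>\frac KN+\sqrt{\frac{K\xi}N}\Big)\le\delta .$$

Let $K^\star$ be the infimum of the achievable constants.

## 3 OPTIMAL BIAS-DEPENDENT RATES

Throughout, $C$ denotes a universal constant that may change between occurrences.

### 3.1 Setup and Assumptions

We regard policies as elements of a separable Banach space $\mathcal X$ of functions, with norm $\|\pi\|=\sup_s\|\pi(s)\|$ and dual norm $\|\cdot\|_*$. The class $\Pi$ has diameter $D>0$, and its closed convex hull $\bar\Pi$ is assumed weakly compact. This holds for every bounded equicontinuous class on a compact metric state space with finite-dimensional actions. A bounded parameter set in a Hilbert space is also covered: take one state and let the action be the parameter.

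As usual, we take suprema and selections to be measurable. Expectations of gradients are defined by testing against elements of $\mathcal X$.

**Definition 2 (CSN function).** A function $f:\mathcal X\to\mathbb R$ is *CSN* if it is convex, non-negative and differentiable, with $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$.

We assume that every sampled loss is CSN. If $\ell(s,\cdot)$ is CSN in the action, then every rollout average of $\ell(s,\pi(s))$ is CSN in $\pi$, however the policies are parameterized. Squared, Huber and softmax cross-entropy losses all qualify.

The next definition restricts that of Yan et al. to a finite horizon.

**Definition 3 (Admissible online algorithm).** An algorithm $\mathcal A$ is *admissible with constant $R$* if the following holds. For every stepsize $\eta>0$, every $T\le N$ and all $z_1,\dots,z_T\in\mathcal X^*$, it outputs $p_t\in\bar\Pi$ before seeing $z_t$, and

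$$\sup_{\pi\in\bar\Pi}\sum_{t\le T}\langle z_t,p_t-\pi\rangle\le\frac{R^2}\eta+\frac\eta2\sum_{t\le T}\|z_t\|_*^2 .$$

A *test* is a functional $\langle z,\pi\rangle=\langle u,\pi(s)\rangle$ with $s\in\mathcal S$ and $\|u\|_*\le1$. A *tree* is a sequence in which $z_t$ is a function of signs $\sigma_1,\dots,\sigma_{t-1}$.

**Definition 4 (Sequential Rademacher complexity [Rakhlin et al., 2015]).** With independent uniform signs and the outer supremum over trees of tests, let

$$R_N=\frac1{\sqrt N}\sup_z\ \mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^N\sigma_t\langle z_t,\pi\rangle .$$

Feeding $-\sigma_tz_t$ to an admissible algorithm shows that $R_N\le\sqrt2R$.

### 3.2 Rate in High Probability

The learner clips each gradient at a level computed from earlier gradients. It restarts $\mathcal A$ whenever this level changes.

> **Algorithm 1: Online IL with self-tuned clipping**
>
> **Input:** an admissible algorithm $\mathcal A$ with constant $R$, and $\delta$. Set $m=1+\frac4M\log\frac4\delta$.
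>
> For $n=1,\dots,N$:
>
> 1. Set $k_n=\inf\{k\in\mathbb Z:\sum_{t<n}q_t(k)<m\}$.
> 2. If $k_n=-\infty$, execute any fixed policy in $\Pi$. Otherwise execute the next output $\pi_n$ of $\mathcal A_{k_n}$, where $\mathcal A_k$ is a copy of $\mathcal A$ with stepsize $\eta_k=R/(2^k\sqrt m)$.
> 3. Observe $g_{n,i}=\nabla\hat l_{n,i}(\pi_n)$. Define $q_n(k)=\frac1M\sum_i\min\{1,4^{-k}\|g_{n,i}\|_*^2\}$ for all $k\in\mathbb Z$.
> 4. Rescale $g_{n,i}$ to a vector $\tilde g_{n,i}$ of norm $\min\{\|g_{n,i}\|_*,2^{k_n}\}$. Set $\tilde g_n=\frac1M\sum_i\tilde g_{n,i}$, and pass it to $\mathcal A_{k_n}$ if $k_n>-\infty$.

**Theorem 1.** *For every $\delta\in(0,1)$, Algorithm 1 achieves*

$$K=C\beta\Big(R^2+\frac{D^2\log(1/\delta)}M\Big).$$

*Every class $\Pi$ as in Section 3.1 has an admissible algorithm with $R=6R_N$. Hence*

$$K^\star\le C\beta\Big(R_N^2+\frac{D^2\log(1/\delta)}M\Big).$$

The algorithm uses neither $\beta$ nor $\xi$, and no analogue of $G$ or $\hat E$ is assumed. When $\hat E$ is available, clipping is unnecessary.

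**Theorem 2.** *Let $M=1$ and $\delta<1/e$. Suppose $\frac1N\inf_\Pi\sum_n\hat l_n\le\hat E$ almost surely. Run an admissible algorithm on the unmodified feedback, with the stepsize of Yan et al.,*

$$1/\eta=2\beta+2\sqrt{\beta^2+\beta N\hat E/(2R^2)} .$$

*Then (1) holds with probability at least $1-\delta$, with $K=\beta(R^2+D^2\log(1/\delta))$.*

**Convexity Assumption.** The class $\Pi$ need not be convex, but the learner executes policies in $\bar\Pi$, which average the actions of members of $\Pi$. Leaving $\Pi$ is unavoidable, as Li and Zhang [2022] observed for classification. For example, take $\Pi=\{-1,1\}$ and $l_n(\pi)=\frac\beta2(\pi+\pi_n)^2$. A learner confined to $\Pi$ then has $\Delta\ge\beta$.

### 3.3 Matching Lower Bounds

The lower bounds allow the learner to randomize its choice of $\pi_n$, to play anywhere in $\mathcal X$, to know $\beta$ and $\xi$, and to see entire sampled losses.

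**Theorem 3.** *Fix any class $\Pi$ and any learner.*

*(a) Let $T\le N$ and $\xi\ge3\beta D^2T/(2N)$. There is a noise-free environment in which, surely, $\epsilon\le\xi$ and $\Delta\ge R_T\sqrt{\beta\xi/(6N)}$.*

*(b) Let $e^{-NM}\le\delta\le1/8$ and $\xi\ge0$, and put $K_0=\beta D^2\log(1/\delta)/(108M)$. There is an i.i.d. environment with $\epsilon\le\xi$ in which $\Delta\ge K_0/N+\sqrt{K_0\xi/N}$ with probability at least $2\delta$.*

Take $T=N$ and $\xi\to\infty$ in (a), and $\xi=0$ in (b). Together with Theorem 1, this gives our main conclusion.

**Corollary 1.** *For every $\Pi$, $N$, $M$ and $e^{-NM}\le\delta\le1/8$, up to universal factors,*

$$K^\star\asymp\beta\Big(R_N^2+\frac{D^2\log(1/\delta)}M\Big).$$

Part (a) uses a history-dependent environment and a positive bias. One might hope that a fixed MDP with a fixed expert, or a zero bias, makes the problem much easier. The next theorem shows that at most logarithmic factors can be gained.

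Say that $\Pi$ *shatters depth $T$ with margin $\gamma>0$* if there are a tree of tests $z_i$ and a tree of real thresholds $y_i$ with the following property. For every path $b\in\{\pm1\}^T$, some $\pi_b\in\Pi$ satisfies $b_i(\langle z_i,\pi_b\rangle-y_i)\ge\gamma$ for all $i$. Let $\Gamma_N$ be the supremum of $\gamma\sqrt T$ over such pairs with $T\le N$. Lemma 4 shows that $\Gamma_N\ge R_N/(C\log eN)$.

**Theorem 4.** *Suppose $\Pi$ shatters depth $T\le N$ with margin $\gamma$, and put $K_1=\beta T\gamma^2/4$. For every learner and every $\xi\ge0$, there is a fixed deterministic MDP, with a fixed expert and long-run average state distributions, in which*

$$\Delta\ge\frac{K_1}N+\sqrt{\frac{K_1\max\{\xi,\epsilon\}}N}$$

*with probability at least $1/2$. If $\xi=0$, then $\epsilon=0$. If the environment may also switch the losses off, it can ensure $\epsilon\le2\xi$ surely.*

The states of this MDP carry a counter that the learner's policies ignore.

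For $\delta$ as in Corollary 1, Theorem 1 is therefore optimal at each individual $\xi$ up to a factor $O(\log^2 eN)$. It is optimal up to a constant whenever $\xi\ge\frac32\beta D^2$ or $\Gamma_N\asymp R_N$.

**Related Work in Learning.** Table 1 lists the closest guarantees. The i.i.d. theorem of Srebro et al. [2010] also covers losses that are non-convex in the action, which ours does not.

| Result | Class | Non-stationary | Sampling noise | Complexity term in $K/\beta$ |
|---|---|---|---|---|
| Srebro et al. [2010], Thm. 1 | General | No | Bounded losses | i.i.d. analogue of $R_N^2$, times $\log^3N$ |
| Srebro et al. [2010], Thm. 2 | Convex | Yes | None | $R^2$ |
| Yan et al. [2021] | Convex | Yes | Bounded gradients | $\bar R^2\log(1/\delta)\log(G\bar RN)$ |
| Theorem 1 | General | Yes | Finite mean loss | $R_N^2$ |

*Table 1: Bias-dependent guarantees for smooth non-negative losses.*

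For general classes without sampling noise, Rakhlin and Sridharan [2014] give optimistic square-loss rates through sequential entropy. Foster et al. [2015] give adaptive regret bounds with logarithmic overheads. Doron-Arad et al. [2026] bound the realizable square loss of ReLU networks and ask about nearly realizable sequences. In online IL, Lavington et al. [2022] obtain constant regret for convex losses under interpolation. Zhang and Cutkosky [2022] treat heavy-tailed online convex optimization in high probability, with logarithmic factors and known moment bounds.

The construction behind $R=6R_N$ descends from Pisier [1975] and from the universality theorem of Srebro et al. [2011]. Gatmiry et al. [2024] removed a logarithm from the latter for symmetric bodies in finite dimension. Their benchmark is the regret constant as the horizon tends to infinity. This can be much larger than $R_N$, and it is infinite for the Lipschitz class of Section 4.2. Our construction uses only the complexity at horizon $N$.

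### 3.4 Proof Sketch for Theorem 1

The proof has three steps.

First we build the online algorithm. Let $U_j$ be the sequential Rademacher potential with $j$ rounds remaining, as in Rakhlin et al. [2012]. The second difference of $U_j$ is controlled by $U_{j+1}-U_j$. Averaging over $j<N$ makes these bounds telescope. The average is smooth enough to handle gradients of any size, with no logarithmic loss.

Next we control the noise uniformly over comparators, using the auxiliary iterates of Nemirovski et al. [2009]. The clipping rule is a sequential version of the censored second-moment equation from tuning-free robust estimation [Wang et al., 2021]. It re-evaluates all past gradients at every level, so the errors of the levels form a geometric series. This series also absorbs the union bound over levels.

Finally, smoothness bounds the gradient second moments by the losses. A stopping argument turns the resulting inequality into a bias-dependent rate.

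## 4 CASE STUDIES

### 4.1 Imitation Learning with ReLU Policies

Let states lie in the Euclidean unit ball of $\mathbb R^d$, and let actions be scalar. Let $\Pi$ consist of the networks

$$s\mapsto W_{L+1}\,\mathrm{ReLU}(W_L\cdots\mathrm{ReLU}(W_1s))$$

of any width, with $\prod_j\|W_j\|_F\le B$. Appendix F shows that $R_N\le B(C\log eN)^L$. Since $D\le2B$, Theorem 1 gives

$$K^\star\le C\beta B^2\Big((C\log eN)^{2L}+\frac{\log(1/\delta)}M\Big).$$

At fixed depth, the rate $\tilde O(1/N+\sqrt{\xi/N})$ is thus attainable with no dependence on width or dimension. The executed policies are averages of networks, or uniform limits of such averages.

### 4.2 Parametric, Finite and Nonparametric Classes

**Hilbert parameter sets.** With the Hilbert norm, projected gradient descent is admissible with $R=D/\sqrt2$. Algorithm 1 then achieves $K=C\beta D^2(1+\log(1/\delta)/M)$. Since $\Gamma_N\ge D/2$, this rate is optimal at every $\xi$.

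**Finite classes.** Exponential weights is admissible with $R^2=\frac14D^2\log|\Pi|$. This gives $K=C\beta D^2(\log|\Pi|+\log(1/\delta)/M)$. In the bound of Yan et al., the two logarithms are multiplied.

**Lipschitz policies.** Consider the 1-Lipschitz maps $[0,1]^d\to[0,1]$ with $d\ge3$. Their uniform entropy at scale $\alpha$ is $O_d(\alpha^{-d})$, so chaining gives $R_N=O_d(N^{1/2-1/d})$. A grid of $N$ states gives a matching lower bound on $\Gamma_N$. At constant confidence, the optimal rate is therefore

$$\Theta_d\big(\beta N^{-2/d}+\sqrt{\beta\xi}\,N^{-1/d}\big).$$

Here $R_N\to\infty$, so no algorithm is admissible in the horizon-free sense of Yan et al.

## 5 CONCLUSION

The best constant in the bias-dependent guarantee for online IL is determined by the sequential Rademacher complexity and the diameter of the policy class. Convexity in the parameters, bounded gradients and prior knowledge of the bias are all unnecessary.

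Two questions remain. At a single small value of $\xi$, our upper and lower bounds can differ by logarithmic factors. Also, our theorem shows that fast improvement is attainable with ReLU policies, but not that gradient descent on the weights attains it.

# Appendices

## A PROOF OF TOOL LEMMAS

**Lemma 1** (cf. Srebro et al. [2010]). *If $f$ is CSN, then $\|\nabla f(x)\|_*^2\le2\beta f(x)$.*

*Proof.* For a unit vector $v$, smoothness gives $0\le f(x-tv)\le f(x)-t\langle\nabla f(x),v\rangle+\beta t^2/2$. Minimize over $t$, then take the supremum over $v$. ∎

**Lemma 2.** *There is an admissible algorithm with $R=6R_N$.*

*Proof.* Let $h(x)=\sup_{\pi\in\Pi}\langle x,\pi\rangle$ for $x\in\mathcal X^*$, and let $r=R_N/\sqrt N$. Since $D>0$, we have $r>0$.

The value of $R_N$ is unchanged if tree labels range over the whole dual unit ball. Indeed, $\mathbb E\,h(\sum_t\sigma_tz_t)$ is convex and weak\* lower semicontinuous in each of its finitely many labels. The tests form a symmetric norming set, so their weak\* closed convex hull is that ball.

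*The potential.* With suprema over trees in the dual unit ball, define

$$U_j(x)=\sup_z\mathbb E\,h\Big(x+\sum_{t=1}^j\sigma_tz_t\Big),\qquad U=\frac1N\sum_{j=0}^{N-1}U_j .$$

These functions are convex, and $U_0=h$. Jensen's inequality and subadditivity of $h$ give, for $j\le N$,

$$h\le U_j\le h+Nr,\qquad U_j(x+y)\le U_j(x)+h(y).\tag{2}$$

The same inequalities hold for $U$.

*Second differences.* Let $\|z\|_*\le1$. Joining two trees of depth $j$ under a root labelled $z$ shows that $U_j(x+z)+U_j(x-z)\le2U_{j+1}(x)$. Averaging over $j$,

$$U(x+z)+U(x-z)-2U(x)\le\frac2N\big(U_N(x)-U_0(x)\big)\le2r .$$

For arbitrary $z\ne0$, put $q=\lceil\|z\|_*\rceil$. By the last inequality, $i\mapsto U(x+iz/q)-ri^2$ is concave on $\mathbb Z$. Every positive integer $q$ satisfies $q^2\le1+3(q-1)^2$. Hence

$$U(x+z)+U(x-z)-2U(x)\le2rq^2\le2r+6r\|z\|_*^2 .\tag{3}$$

*Subgradients are policies.* By (2), $U$ is Lipschitz, so it has a subgradient $p\in\mathcal X^{**}$ at every $x$. Again by (2), $\langle y,p\rangle\le h(y)$ for all $y$. The set $\bar\Pi$ is weakly compact, and hence weak\* closed in $\mathcal X^{**}$. Separation therefore gives $p\in\bar\Pi$. Combining $U(x+z)\ge U(x)+\langle z,p\rangle$ with (3),

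$$\langle z,p\rangle\le U(x)-U(x-z)+2r+6r\|z\|_*^2 .\tag{4}$$

*The algorithm.* Put $\lambda=\eta/(12r)$ and $x_t=-\lambda\sum_{s<t}z_s$, and output $p_t\in\partial U(x_t)$. Sum (4) with $z=\lambda z_t$. Using $U(0)\le Nr$ and $U(x_{T+1})\ge\langle x_{T+1},\pi\rangle$ for $\pi\in\bar\Pi$,

$$\sum_{t\le T}\langle z_t,p_t-\pi\rangle\le\frac{3Nr}\lambda+6r\lambda\sum_t\|z_t\|_*^2=\frac{36R_N^2}\eta+\frac\eta2\sum_t\|z_t\|_*^2 .\qquad∎$$

**Lemma 3.** *Let $X_{n,1},\dots,X_{n,M}\in[-1,1]$ be determined in round $n$ and conditionally i.i.d. under $\mathbb E_n$. For $u>0$, with probability at least $1-e^{-Mu}$,*

$$\sum_n\Big(\frac1M\sum_iX_{n,i}-\mathbb E_nX_{n,1}\Big)\le\sum_n\mathbb E_nX_{n,1}^2+u .$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E_n\exp\Big(\sum_iX_{n,i}-M\,\mathbb E_nX_{n,1}-M\,\mathbb E_nX_{n,1}^2\Big)\le1 .$$

The product of these exponentials over $n$ has mean at most one. Apply Markov's inequality. ∎

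**Lemma 4.** *$\Gamma_N\le6\sqrt2\,R_N$ and $R_N\le C\,\Gamma_N\log eN$.*

*Proof.* Run the algorithm of Lemma 2 along a shattered tree. After seeing $p_i$, choose $b_i$ with $b_i(\langle z_i,p_i\rangle-y_i)\le0$, and feed the algorithm $-b_iz_i$. Its regret to $\pi_b$ is at least $T\gamma$. With $\eta=6R_N\sqrt{2/T}$, the regret is at most $6R_N\sqrt{2T}$. This proves the first claim.

For the second, view $\Pi$ as a class of real functions on the set of tests. Subtract the pointwise infimum and divide by $D$. This makes the class $[0,1]$-valued and preserves $R_N/\Gamma_N$. Now $1/2\le\Gamma_N\le\sqrt N/2$.

Let $\mathrm{fat}_\alpha$ be the largest depth shattered with margin $\alpha/2$. The chaining and fat-shattering integral bounds of Block et al. [2021] give, for a separable $[0,1]$-valued class and every $\alpha_0\in(0,1]$,

$$R_N\le C\Big(\alpha_0\sqrt N+\int_{\alpha_0}^1\sqrt{\mathrm{fat}_\alpha}\,d\alpha\Big).$$

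Take $\alpha_0=2\Gamma_N/\sqrt N\in[N^{-1/2},1]$. For $\alpha>\alpha_0$, the definition of $\Gamma_N$ forces $\mathrm{fat}_\alpha<N$, and then $\mathrm{fat}_\alpha\le4\Gamma_N^2/\alpha^2$. Integrating finishes the proof. ∎

## B PROOF OF THEOREM 1

Let $w_n=\mathbb E_n\|g_{n,1}\|_*^2$ and $A=88R+32D\sqrt m$. The main step is the following statement, in which the feedback vectors need not be gradients.

**Proposition 1.** *Feed Algorithm 1 any vectors $g_{n,i}$ that are conditionally i.i.d. within each round. Suppose $\sum_nw_n\le V$ almost surely, for a constant $V>0$. Then, with probability at least $1-\delta$,*

$$\sup_{\pi\in\bar\Pi}\sum_n\langle\mathbb E_ng_{n,1},\pi_n-\pi\rangle\le A\sqrt V .$$

Sections B.1–B.4 prove the proposition, and Section B.5 deduces the theorem.

### B.1 Decomposition

The level $k_n$ is known before round $n$ and is non-decreasing in $n$. Since $q_t(k)$ is non-increasing in $k$, we have $k_n\le k$ exactly when $\sum_{t<n}q_t(k)<m$. As $q_n(k)\le1\le m$, it follows that

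$$\sum_{n:\,k_n\le k}q_n(k)\le2m\qquad\text{for every }k\in\mathbb Z .\tag{5}$$

Let $\bar k$ be the least integer with $4^{\bar k}\ge4V/m$, and put $\bar q_n(k)=\mathbb E_nq_n(k)$. Then

$$2^{\bar k}\sqrt m\le4\sqrt V,\qquad\sum_n\bar q_n(\bar k)\le4^{-\bar k}V\le m/4 .\tag{6}$$

Put $\zeta_n=\mathbb E_n\tilde g_n-\tilde g_n$. For the analysis, run a second copy of $\mathcal A$ at each level $k$, with stepsize $\eta_k$, on the vectors $\zeta_n$ of the rounds with $k_n=k$. Its output $\pi_n'$ is determined before the samples of round $n$. If $k_n=-\infty$, then $\tilde g_n=\zeta_n=0$, and we set $\pi'_n=\pi_n$.

For every $\pi\in\bar\Pi$,

$$
\begin{aligned}
\langle\mathbb E_ng_{n,1},\pi_n-\pi\rangle
={}&\underbrace{\langle\tilde g_n,\pi_n-\pi\rangle+\langle\zeta_n,\pi_n'-\pi\rangle}_{\text{regret}}
+\underbrace{\langle\zeta_n,\pi_n-\pi_n'\rangle}_{\text{martingale}}\\
&+\underbrace{\langle\mathbb E_n(g_{n,1}-\tilde g_{n,1}),\pi_n-\pi\rangle}_{\text{clipping error}} .
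\end{aligned}\tag{7}
$$

### B.2 Upper Bound of the Martingale Terms

We use Lemma 3 in three ways. Note that $e^{-Mm/4}\le\delta/4$.

*The level stays bounded.* Take $X_{n,i}=\min\{1,4^{-\bar k}\|g_{n,i}\|_*^2\}$ and $u=m/4$. By (6) and $X^2\le X$, we get $\sum_nq_n(\bar k)\le3m/4<m$. Hence

$$k_n\le\bar k\quad\text{for all }n .\tag{8}$$

*Expected counts are bounded at every level.* For $j\ge0$, let $k=\bar k-j$ and $S_k=\sum_{n:k_n\le k}\bar q_n(k)$. Take

$$X_{n,i}=-\tfrac12\mathbf 1\{k_n\le k\}\min\{1,4^{-k}\|g_{n,i}\|_*^2\},\qquad u=(1+j)m/4 .$$

Together with (5), the lemma gives $\frac12S_k-m\le\frac14S_k+u$. That is,

$$S_{\bar k-j}\le(5+j)m .\tag{9}$$

*The martingale in (7).* Take $X_{n,i}=\mathbf 1\{k_n\le\bar k\}\langle\tilde g_{n,i},\pi_n'-\pi_n\rangle/(2^{\bar k}D)$ and $u=m/4$. Here $\mathbb E_nX_{n,1}^2\le4^{-\bar k}w_n$. By (6) and (8),

$$\sum_n\langle\zeta_n,\pi_n-\pi_n'\rangle\le\tfrac12\,2^{\bar k}Dm .\tag{10}$$

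The total failure probability is at most $\delta/4+\sum_{j\ge0}(\delta/4)^{1+j}+\delta/4<\delta$. From now on assume (8), (10), and (9) for all $j\ge0$.

### B.3 Upper Bound of the Regret

Consider the rounds with $k_n=k=\bar k-j$. Jensen's inequality gives

$$\|\tilde g_n\|_*^2\le4^kq_n(k),\qquad\|\zeta_n\|_*^2\le2\cdot4^k\big(q_n(k)+\bar q_n(k)\big).$$

By (5) and (9), these quantities sum to at most $2m4^k$ and $2(7+j)m4^k$. By admissibility, the two regrets at this level are at most $2\cdot2^kR\sqrt m$ and $(8+j)2^kR\sqrt m$.

Uniformly in $\pi$, the regret terms in (7) therefore sum to at most

$$2^{\bar k}R\sqrt m\sum_{j\ge0}(10+j)2^{-j}=22\cdot2^{\bar k}R\sqrt m .\tag{11}$$

### B.4 Upper Bound of the Clipping Error

We have $\|g_{n,1}-\tilde g_{n,1}\|_*=(\|g_{n,1}\|_*-2^{k_n})_+$. For $x\ge0$ and $-\infty\le k_n\le\bar k$,

$$(x-2^{k_n})_+=\int_{2^{k_n}}^\infty\mathbf 1\{x>t\}\,dt\le\sum_{k_n\le k<\bar k}2^k\mathbf 1\{x>2^k\}+\frac{x^2}{4\cdot2^{\bar k}} .$$

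The conditional probability that $\|g_{n,1}\|_*>2^k$ is at most $\bar q_n(k)$. By (6) and (9), the clipping errors sum to at most

$$D\Big(\sum_{k<\bar k}2^kS_k+\frac V{4\cdot2^{\bar k}}\Big)\le\Big(7+\frac1{16}\Big)2^{\bar k}Dm .\tag{12}$$

Adding (10)–(12) gives at most $2^{\bar k}\sqrt m\,(22R+8D\sqrt m)$. By (6), this is at most $A\sqrt V$, which proves Proposition 1. ∎

### B.5 Putting Things Together

Convexity and Lemma 1 give, for every $\pi$,

$$l_n(\pi_n)-l_n(\pi)\le\langle\mathbb E_ng_{n,1},\pi_n-\pi\rangle,\qquad w_n\le2\beta\,l_n(\pi_n).\tag{13}$$

Fix $\xi\ge0$ and set $V=9(\beta N\xi+\beta^2A^2)$. Let $\tau$ be the largest $n\in\{0,\dots,N\}$ with $w_1+\dots+w_n\le V$.

The event $\{n\le\tau\}$ is determined before the samples of round $n$. Proposition 1 therefore applies to the feedback $\mathbf 1\{n\le\tau\}g_{n,i}$. On this feedback, the algorithm produces the same policies as the actual run through round $\tau$. So, with probability at least $1-\delta$,

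$$\sum_{n\le\tau}\big(l_n(\pi_n)-l_n(\pi)\big)\le A\sqrt V\qquad\text{for all }\pi\in\Pi .\tag{14}$$

Assume (14) and $\epsilon\le\xi$. We claim that $\tau=N$. By (13), every round satisfies $l_n(\pi_n)\le l_n(\pi)+D\sqrt{2\beta l_n(\pi_n)}$, and hence

$$l_n(\pi_n)\le2l_n(\pi)+2\beta D^2 .$$

If $\tau<N$, add this inequality for $n=\tau+1$ to (14). Use non-negativity of the losses and take the infimum over $\pi$. This gives

$$V<\sum_{n\le\tau+1}w_n\le2\beta\big(2N\xi+A\sqrt V+2\beta D^2\big)\le4\beta N\xi+\frac V2+2\beta^2A^2+4\beta^2D^2 .$$

Since $A\ge32D$, this implies $V<8\beta N\xi+5\beta^2A^2$, a contradiction.

Thus $\tau=N$, and (14) gives

$$N\Delta\le3\beta A^2+3A\sqrt{\beta N\xi}.$$

So Algorithm 1 achieves $K=9\beta A^2$.

Finally, Definition 3 with $T=1$ gives $\|p_1-\pi\|\le\sqrt2R$ for all $\pi\in\Pi$ when $\eta=\sqrt2R$. Hence $D^2\le8R^2$, and $A^2\le C(R^2+D^2\log(1/\delta)/M)$. Lemma 2 supplies $R=6R_N$. ∎

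## C PROOF OF THEOREM 2

Write $g_n=\nabla\hat l_n(\pi_n)$, $S=\sum_n\|g_n\|_*^2$ and $W=\sum_nw_n$. Let $\mathrm{Reg}=\sup_\pi\sum_n\langle g_n,\pi_n-\pi\rangle$ and $V_0=\beta N\hat E+\beta^2R^2$. The stepsize satisfies $\beta\eta\le1/4$ and $\sqrt{V_0}/R\le1/\eta\le4\sqrt{V_0}/R$.

*Observed gradients.* By Lemma 1, convexity and admissibility,

$$S\le2\beta(N\hat E+\mathrm{Reg})\le2\beta N\hat E+2\beta R^2/\eta+S/4\le10V_0+S/4 .$$

Almost surely, therefore, $S\le V:=14V_0$ and $\mathrm{Reg}\le11R\sqrt{V_0}\le3R\sqrt V$.

*Conditional second moments.* Apply Lemma 3 to $-\|g_n\|_*^2/(2V)$ with $u=\log(2/\delta)$. With probability at least $1-\delta/2$, it gives $W\le(2+4u)V$.

*Noise terms.* Put $J=\lceil\log_4(3+4u)\rceil$ and $u'=\log(2(J+1)/\delta)=O(\log(1/\delta))$. For $0\le j\le J$, let $v_j=4^jV$. Let $\pi_n^j$ be the outputs of $\mathcal A$ with stepsize $R/\sqrt{v_j}$ on the vectors $\zeta_n=\mathbb E_ng_n-g_n$.

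The variables $Y_n^j=\langle\zeta_n,\pi_n-\pi_n^j\rangle$ are martingale differences. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Arguing as in Lemma 3, with probability at least $1-\delta/2$, for all $j\le J$,

$$\sum_nY_n^j\le\frac{\mu_j}2\sum_n\big((Y_n^j)^2+\mathbb E_n(Y_n^j)^2\big)+\frac{u'}{\mu_j},\qquad\mu_j=\frac1D\sqrt{\frac{u'}{v_j}} .$$

*Conclusion.* On both events, choose the least $j$ with $v_j\ge V+W$. Then $j\le J$ and $v_j\le4(V+W)$. Moreover, $\sum_n\|\zeta_n\|_*^2\le2v_j$ and $\sum_n\mathbb E_n\|\zeta_n\|_*^2\le4v_j$.

The auxiliary regret is thus at most $2R\sqrt{v_j}$, and $\sum_nY_n^j\le4D\sqrt{u'v_j}$. Decomposition (7), without clipping, yields

$$N\Delta\le2\big(5R+4D\sqrt{u'}\big)\sqrt{V+W}.$$

By (13), $W\le2\beta N(\epsilon+\Delta)$. Solving the resulting quadratic inequality gives (1) with the stated $K$. ∎

## D PROOF OF THEOREM 3

### D.1 The Complexity Term

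Define $\phi(v)=\frac32+v$ for $v\ge-1$, and $\phi(v)=\frac12(2+v)_+^2$ for $v\le-1$. This function is convex, 1-smooth and non-negative, and $\phi(v)\ge\frac32+v$ everywhere.

Fix $\pi_0\in\Pi$ and put $a=\sqrt{2N\xi/(3\beta T)}\ge D$. Choose a tree of tests with $\mathbb E\,h(\sum_{t\le T}\sigma_tz_t)\ge\frac12\sqrt TR_T$. In round $t\le T$, use the CSN loss

$$l_t(\pi)=\beta a^2\phi\big(-\sigma_t\langle z_t,\pi-\pi_0\rangle/a\big).$$

Use the zero loss afterwards. The total loss of $\pi_0$ is $N\xi$, so $\epsilon\le\xi$.

On $\Pi$ the argument of $\phi$ is at least $-1$, so the losses are affine there. Hence

$$N\Delta\ge\beta a\Big[h\Big(\sum_{t\le T}\sigma_tz_t\Big)-\sum_{t\le T}\sigma_t\langle z_t,\pi_t\rangle\Big].$$

It remains to choose the signs. Let $F_t$ be the mean of $h(\sum_s\sigma_sz_s)$ over uniform signs after time $t$. Given the past and $\pi_t$, the quantity $F_t-F_{t-1}-\sigma_t\langle z_t,\pi_t\rangle$ averages to zero over the two values of $\sigma_t$. The environment picks a value that makes it non-negative.

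The bracket is then at least $F_0\ge\frac12\sqrt TR_T$. Substituting the value of $a$ proves (a). ∎

### D.2 The Confidence Term

Choose $\pi_+,\pi_-\in\Pi$ and a test $z$ with $\langle z,\pi_+-\pi_-\rangle=2\gamma$ and $\gamma\ge D/3$. Put $x(\pi)=\langle z,\pi-\frac12(\pi_++\pi_-)\rangle$. Let $p=\log(1/(4\delta))/(2NM)\le1/2$, and define $a\ge0$ by $p\beta a^2/2=\xi$.

In environment $b\in\{\pm1\}$, each sample is $\frac\beta2(\gamma+a-bx(\pi))^2$ with probability $p$, and the zero function otherwise. The mean loss of $\pi_b$ is $\xi$, so $\epsilon\le\xi$.

For any policy, the mean losses in the two environments average to at least $p\beta(\gamma+a)^2/2$. Run the learner on all-zero feedback. For some $b$, with probability at least $1/2$, its policies have at least this average loss in environment $b$.

In that environment, all-zero feedback occurs with probability $(1-p)^{NM}\ge e^{-2pNM}=4\delta$, independently of the learner's randomness. So, with probability at least $2\delta$,

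$$\Delta\ge p\beta\gamma^2/2+\gamma\sqrt{2p\beta\xi}.$$

For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Hence $p\beta\gamma^2/2\ge K_0/N$, and (b) follows. ∎

## E PROOF OF THEOREM 4

Moving the targets beyond the margin, as we do below, adapts a device of Cesa-Bianchi et al. [1996].

*The MDP.* Define $a\ge0$ by $T\beta a^2/4=N\xi$. Fix a path $b$ of the shattered tree, with tests $(s_i,u_i)$ and thresholds $y_i$. The states are $(i,s_i)$ for $i\le T$, followed by an absorbing terminal state with zero loss. The initial state is $(1,s_1)$.

An action $v$ at $(i,s_i)$ advances to the next state if $\operatorname{sgn}(\langle u_i,v\rangle-y_i)=b_i$, where $\operatorname{sgn}0=1$. Otherwise the state does not change. The loss of the action is the CSN function

$$\frac\beta2\big(\gamma+a-b_i(\langle u_i,v\rangle-y_i)\big)_+^2 .$$

The expert plays an action of zero loss. The learner may see its whole trajectory, together with the losses and expert actions at all visited states.

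*Losses.* A policy either reaches the terminal state or stays forever at its first wrong sign. In the second case, call the round *stuck*. The long-run state distribution is then a point mass. At that state the learner loses at least $\frac\beta2(\gamma+a)^2$, while $\pi_b$ loses at most $\frac\beta2a^2$.

Let $Z$ be the number of stuck rounds, and put $E=Z\beta a^2/2$. Then

$$N\epsilon\le E,\qquad N\Delta\ge Z\beta\gamma^2/2+\gamma\sqrt{2\beta ZE}.\tag{15}$$

*Counting stuck rounds.* Draw $b$ uniformly. Let $\hat b_i$ be the sign played at the first visit to counter $i$, or $+1$ if there is no visit. Given the learner's randomness, $\hat b_i$ is a function of $b_1,\dots,b_{i-1}$. The number of indices with $\hat b_i\ne b_i$ is therefore $\mathrm{Binomial}(T,1/2)$. It is at least $T/2$ with probability at least $1/2$.

If the terminal state is ever reached, each such index caused a different stuck round. If it is never reached, then $Z=N\ge T$. Thus $\Pr(Z\ge T/2)\ge1/2$, and by averaging this also holds for some fixed $b$.

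On this event $E\ge N\max\{\xi,\epsilon\}$, so (15) gives the claimed bound. If $\xi=0$, then $E=0$ and $\epsilon=0$.

Finally, suppose the losses are switched off after $\lceil T/2\rceil$ stuck rounds. Then (15) holds with $Z$ capped at this value. The lower bound is unchanged, and $N\epsilon\le T\beta a^2/2=2N\xi$. ∎

## F COMPLEXITY OF RELU POLICIES

We use the standard layer-by-layer argument. Let $\mathcal N_0=\{s\mapsto\langle w,s\rangle:\|w\|_2\le1\}$, and let $\mathcal N_j$ be the convex hull of $\pm\mathrm{ReLU}\circ\mathcal N_{j-1}$. All these functions are 1-Lipschitz and vanish at zero, so the compactness assumption holds.

*Embedding the networks.* By induction, the pre-activations of layer $j$ have the form $c_if_i$, with $f_i\in\mathcal N_{j-1}$, $c_i\ge0$ and $\|c\|_2\le\prod_{t\le j}\|W_t\|_F$. Indeed, the coefficients of the next layer are $c'_k=\sum_i|(W_{j+1})_{ki}|c_i$, and the Cauchy–Schwarz inequality bounds $\|c'\|_2$. Hence $\Pi\subseteq B\mathcal N_L$.

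*One layer.* With scalar actions, a shattered tree can be taken to use only tests with $u=1$, by rescaling and swapping children. Suppose $\mathrm{ReLU}\circ F$ shatters such a tree with margin $\gamma$. Then every threshold is at least $\gamma$, so $F$ shatters the same tree. By Lemma 4,

$$R_N(\mathrm{ReLU}\circ F)\le C\log(eN)\,\Gamma_N(F)\le C\log(eN)\,R_N(F).$$

*Induction.* Convex hulls preserve $R_N$. Adding negatives to a class that contains zero at most doubles it. Orthogonality of martingale differences gives $R_N(\mathcal N_0)\le1$. Therefore $R_N(\Pi)\le B(C\log eN)^L$. ∎
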